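\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of Feasibility and Improvement for Hierarchical Learning MPC, with Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the hierarchical learning Model Predictive Controller (MPC) of Vallon, Pinto, Stellato and Borrelli stays feasible and never completes fewer tasks than in the preceding iteration, under two provisos. First, a stored route may finish a plan only if it avoids the tasks already completed. Second, the low-level controller must not run forever on one edge, which we verify when the capacity use per step, or a capacity-independent stage cost, is bounded away from zero. The original proof relies on both provisos, and we show by example that the printed formulation ensures neither. Our proof applies one three-sentence lemma to both levels of the hierarchy.
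\end{abstract}

\section{Introduction}

This paper revisits the guarantees of the two-level controller of Vallon, Pinto, Stellato and Borrelli \cite{vallon}. An agent with limited resources repeatedly leaves a depot, completes tasks at the nodes of a graph, and returns. One MPC chooses the route, another drives the agent along each edge, and both learn from earlier iterations. The main result \cite[Thms.~2 and 3]{vallon} is that feasibility passes from each iteration to the next and that the number of completed tasks never falls.

The proof in \cite{vallon} adapts Learning MPC (LMPC) \cite{lmpc}, which rests on the classical shift argument \cite{mayne}. It has three parts. One induction builds shifted state and input sequences for the low level. A second builds a shifted routing matrix and capacity sequence for the high level. Finally, a one-step inequality for the optimal value is derived, iterated, and passed to a limit.

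Other works give shorter arguments for a single level with exact predictions. In \cite{li}, feasibility and improvement both follow from the monotonicity of value iteration, and budgets are handled by augmenting the state. Fortified rollout \cite{bertsekas} stores a complete feasible trajectory and replaces it only by a better one. The scheme in \cite{pustilnik} likewise keeps a backup and accepts a new plan only if it is no worse. We take from \cite{bertsekas,pustilnik} the idea of reasoning about complete trajectories, but add no backup or acceptance test to the controller.

Our contribution is a description under which the two levels of \cite{vallon} are the same problem. Each selects one complete sequence, divided into past, plan and stored tail, subject to one budget inequality. The shift then leaves the sequence unchanged and only moves the two dividing marks. No new trajectory has to be built and checked. The high-level objective depends only on the sequence, so improvement needs no separate proof. The mismatch between predicted and actual capacity use is absorbed by the same inequality.

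The statement in \cite{vallon} is false as printed, and we prove it with two corrections.
\begin{itemize}
\item[(C1)] \emph{A stored tail must avoid the tasks already completed.} Constraint (30f) of \cite{vallon} keeps it away from the planned nodes only. The original proof uses the stronger property when it appends the next stored node to a plan.
\item[(C2)] \emph{The low-level policy must not run forever on an edge.} This is asserted in \cite[Sec.~V-B]{vallon}, but does not follow from the hypotheses there. We need it only to conclude that iterations end.
\end{itemize}

In what follows we
\begin{enumerate}
\item write both policies in a common form,
\item prove both guarantees under (C1) and (C2), and derive (C2) from a progress condition that the simulation model of \cite{vallon} satisfies, and
\item show that neither correction can be omitted.
\end{enumerate}
The proofs use no outside results.

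\section{Notation}

Vector inequalities and minima are componentwise. A \emph{word} is a finite, possibly empty, sequence of \emph{letters}. Its length is $|w|$, and juxtaposition is concatenation. For a function $q$ of letters, $q(w)$ is the sum of $q$ over the letters of $w$. Numbered items of \cite{vallon} refer to its arXiv version.

\section{Problem Formulation}

The agent has state $x=(c,\chi)$, where $c\in\mathbb{R}^L$ is the capacity used so far. Its dynamics and constraints are
\begin{align}
&c^+=c+g_c(\chi,u),\qquad \chi^+=g_\chi(\chi,u),\label{eq:dyn}\\
&0\le c\le C,\qquad \chi\in X,\qquad u\in\mathcal U.\label{eq:cons}
\end{align}
We assume $g_c\ge0$. The maps and sets are otherwise arbitrary.

Let $G=(V,E)$ be a finite directed graph without loops. One node is the depot $D$, and the others are tasks. The nodes have distinct states $\bar\chi_j\in X$, and the agent is at node $j$ when $\chi=\bar\chi_j$. Travel towards $j$ has a stage cost $h(x,j)\ge0$ that vanishes at node $j$.

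A \emph{step} is a pair $(\chi,u)\in X\times\mathcal U$. A \emph{traversal} of the edge $e=(i,j)$ is a word of steps that leads from $\bar\chi_i$ to $\bar\chi_j$ under $g_\chi$. A word $w$ of steps consumes $g_c(w)$, whatever the initial value of $c$.

A \emph{tour} is a word of edges that leaves $D$ and returns to $D$ with no other repetition of a node. A tour $w$ completes $|w|-1$ tasks, so the aim is to drive long tours subject to \eqref{eq:cons}. As in \cite{vallon}, the theorems are stated for one agent. Remark~\ref{rem:fleet} treats fleets.

\section{Iterative Hierarchical Control}

\subsection{Control Architecture}

Each iteration $r\ge1$ starts from $x_S=(0,\bar\chi_D)$. The high-level policy selects an edge, and the low-level policy drives the agent until it first reaches the end of that edge. This repeats until a selected edge brings the agent to $D$. The route driven is denoted by $w^r$, and its traversals are then recorded.

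The initial data are a run from $x_S$ along a tour $w^0$ that satisfies \eqref{eq:cons}, called iteration $0$, and one recorded traversal of every edge. For the edges of $w^0$, these traversals are the pieces of that run.

\subsection{Properties}

An iteration is \emph{feasible} if every optimization problem posed in it is feasible, \eqref{eq:cons} holds throughout, and it ends at the depot in finite time.

\begin{definition}[Iterative Feasibility]\label{def:feas}
The hierarchy is \emph{iteratively feasible} if iteration $r+1$ is feasible whenever iteration $r$ is.
\end{definition}

\begin{definition}[Iterative Performance Improvement]\label{def:imp}
The hierarchy \emph{improves iteratively} if $|w^{r+1}|\ge|w^r|$ for all $r$.
\end{definition}

\section{Hierarchical LMPC}

We first state the policies of \cite{vallon}, with (C1) included. The Appendix compares this statement with the original one.

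\subsection{Parameter Calculation}

At the start of iteration $r$, let $\rho^r_e$ be the latest recorded traversal of the edge $e$. Let $\hat\theta^r(e)$ be the minimum consumption over all its recorded traversals. Since records accumulate,
\begin{equation}\label{eq:mono}
0\le\hat\theta^r\le\hat\theta^{p+1}\qquad(0\le p<r).
\end{equation}

The high-level safe set has an entry for each $p<r$ and each proper suffix $\gamma$ of $w^p$. The entry consists of the node where $\gamma$ starts ($D$ if $\gamma$ is empty) and the capacity allowance $C-\hat\theta^{p+1}(\gamma)$. Its terminal value is $|\gamma|$.

The low-level safe set of $e$ has an entry for each suffix $\gamma$ of $\rho^r_e$. The entry consists of the state $\chi$ where $\gamma$ starts and the allowance $g_c(\rho^r_e)-g_c(\gamma)$, which is what the record had consumed by that point. Its terminal cost is the stage cost recorded along $\gamma$.

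\subsection{Policy Formulation}\label{ssec:policy}

Each policy knows the \emph{past} $\alpha$ and chooses a \emph{plan} $\beta$ and a stored \emph{tail} $\gamma$. The plan must end where the tail starts, within the allowance of that entry. The first letter of the plan is then executed.

\subsubsection{High-level policy}
Here $\alpha$ lists the edges driven in this iteration, and $c$ is the current capacity state. The policy maximizes $|\beta|+|\gamma|$ over plans with $1\le|\beta|\le N_H$ and suffixes $\gamma$ of the tours $w^p$, $p<r$, subject to
\begin{equation}\label{eq:high}
\alpha\beta\gamma\text{ is a tour},\qquad c+\hat\theta^r(\beta)+\hat\theta^{p+1}(\gamma)\le C.
\end{equation}
The first condition contains (C1).

\subsubsection{Low-level policy}
Here $\alpha$ lists the steps taken on the current edge $e=(i,j)$, entered with capacity state $c_0$. Put $\rho=\rho^r_e$ and $N=\min(N_L,|\rho|)$, where $N_L\ge1$ is the horizon. The policy minimizes the stage cost of $\beta$ plus the terminal cost of $\gamma$, over plans with $|\beta|=N$ and suffixes $\gamma$ of $\rho$, subject to
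\begin{align}
&\alpha\beta\gamma\text{ is a traversal of }e,\qquad g_c(\alpha\beta\gamma)\le g_c(\rho),\label{eq:low}\\
&c_0+g_c(\alpha\beta)\le C.\label{eq:lowcap}
\end{align}
Once a chosen plan ends at $\bar\chi_j$, it is followed without further optimization. As in \cite{vallon}, the definition presumes that the minimum is attained when the problem is feasible. Ties are broken arbitrarily at both levels.

\subsection{Common Form}

Conditions \eqref{eq:high} and \eqref{eq:low} both read
\begin{equation}\label{eq:common}
\alpha\beta\gamma\in\mathcal W,\qquad a+q(\beta)+q_\rho(\gamma)\le B,
\end{equation}
where $\gamma$ is a suffix of a record $\rho$ and $a$ is the capacity actually consumed along $\alpha$:
\begin{center}
\begin{tabular}{l|ll}
 & high level & low level\\ \hline
words $\mathcal W$ & tours & traversals of $e$\\
records $\rho$ & $w^p$, $p<r$ & $\rho^r_e$\\
plan price $q$ & $\hat\theta^r$ & $g_c$\\
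tail price $q_\rho$ & $\hat\theta^{p+1}$ & $g_c$\\
budget $B$ & $C$ & $g_c(\rho^r_e)$
\end{tabular}
\end{center}
By \eqref{eq:mono}, $0\le q\le q_\rho$ in both columns. We call a solution of \eqref{eq:common} a \emph{candidate}, and write it as a word with two bars, $\alpha\,|\,\beta\,|\,\gamma$.

To \emph{advance} a candidate is to move each bar one letter to the right, except that the second bar stays if $\gamma$ is empty. The plan keeps its length if $\gamma$ is nonempty, and loses a letter otherwise. It becomes empty only when the whole word has been executed.

\subsection{Properties}

\begin{lemma}\label{lem:advance}
If the first planned letter $s$ of a candidate is executed and consumes at most $q(s)$, then advancing gives a candidate for the next decision.
\end{lemma}

\begin{proof}
The word is unchanged, and the tail is still a suffix of the same record. The letter that crosses the first bar is now charged its actual consumption in place of $q$, and a letter that crosses the second is charged $q$ in place of $q_\rho$. Neither charge increases.
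\end{proof}

Applied to steps, the lemma gives the counterpart of \cite[Thm.~1]{vallon}. That result is in turn the hypothesis needed to apply the lemma to edges.

For termination, we say that the edge $(i,j)$ satisfies the \emph{progress condition} if, for some $\varepsilon>0$, either
\begin{itemize}
\item[(a)] $\|g_c(\chi,u)\|_1\ge\varepsilon$ for every step with $\chi\ne\bar\chi_j$, or
\item[(b)] $h(x,j)$ does not depend on $c$, and is at least $\varepsilon$ when $\chi\ne\bar\chi_j$.
\end{itemize}
Both hold in the simulation of \cite{vallon}, where elapsed time is a capacity and $h=1$ away from the target.

\begin{theorem}\label{thm:edge}
Let the agent enter an edge with latest record $\rho$, where $0\le c_0\le C-g_c(\rho)$. Then every low-level problem posed on the edge is feasible, \eqref{eq:cons} holds, and the consumption on the edge never exceeds $g_c(\rho)$. Under the progress condition, the agent arrives in finite time.
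\end{theorem}

\begin{proof}
The bound on $c_0$ makes \eqref{eq:lowcap} a consequence of \eqref{eq:low}. At the start, $\rho$ itself is a candidate, with its first $N$ steps as the plan. The policy optimizes again only after a plan that does not end at $\bar\chi_j$. Such a plan has a nonempty tail, so by Lemma~\ref{lem:advance} the chosen word is again a candidate with a plan of length $N$. Hence every problem is feasible, and $\alpha$ is always a prefix of the word $w$ chosen last. This gives $g_c(\alpha)\le g_c(w)\le g_c(\rho)$ and \eqref{eq:cons}.

Under (a), it follows that $\varepsilon|\alpha|\le\|g_c(\rho)\|_1$. Under (b), regard $h(\cdot,j)$ as a function of steps. The policy then minimizes $h(\alpha\beta\gamma)$. It can choose $\rho$ at first and its previous word afterwards, so $\varepsilon|\alpha|\le h(w)\le h(\rho)$. In both cases $|\alpha|$ is bounded.
\end{proof}

The counting under (b) is standard; see \cite[Rem.~2]{pustilnik}. We now prove the main result.

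\begin{theorem}[Iterative Feasibility and Improvement]\label{thm:main}
Let the agent \eqref{eq:dyn} be controlled by the policies of Sec.~\ref{ssec:policy}, which include (C1).
\begin{enumerate}
\item Every problem posed at either level is feasible, and \eqref{eq:cons} holds at all times.
\item Every iteration $r\ge1$ that ends follows a tour $w^r$ with $|w^r|\ge|w^{r-1}|$.
\item If (C2) holds, in particular if every edge satisfies the progress condition, then every iteration ends. The hierarchy then satisfies Definitions~\ref{def:feas} and~\ref{def:imp}.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction on $r$, and carry along the identity
\begin{equation}\label{eq:latest}
\hat\theta^r(e)=g_c(\rho^r_e)\qquad(e\in E).
\end{equation}
It holds for $r=1$, when each edge has one record.

At the start of iteration $r$, the tour $w^{r-1}$ is a candidate, with its first edge as the plan and $p=r-1$. Indeed, it is charged $\hat\theta^r(w^{r-1})$, which is at most what iteration $r-1$ consumed, and so at most $C$.

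Suppose that the policy chooses a candidate whose plan starts with $e$. By \eqref{eq:high} and \eqref{eq:latest}, $c+g_c(\rho^r_e)\le C$, so Theorem~\ref{thm:edge} applies. If the agent never arrives, then (C2) fails and nothing remains to be proved. Otherwise it arrives having consumed at most $\hat\theta^r(e)$. By Lemma~\ref{lem:advance}, the chosen tour is then either finished or available at the next decision.

The policy chooses a longest available tour, so every chosen tour has length at least $|w^{r-1}|$. The past is always a prefix of the chosen tour. After at most $|V|$ edges it is therefore the whole of that tour, and $|w^r|\ge|w^{r-1}|$.

Finally, each new traversal consumed at most the old minimum for its edge, which gives \eqref{eq:latest} for $r+1$.
\end{proof}

\begin{remark}[Multi-agent formulation]\label{rem:fleet}
The fleet controller is only sketched in \cite[Sec.~V-D]{vallon}. Suppose that it re-plans when all $M$ agents have reached their assigned nodes, and that waiting consumes nothing. Let a letter be an $M$-tuple of edges, with a free idle symbol for an agent that has returned. Let $\mathcal W$ consist of the words that describe $M$ tours with no common task and stop at the last return. Stack the capacities and prices, and let the objective count the edges of all agents. The proof of Theorem~\ref{thm:main} then applies unchanged, with Theorem~\ref{thm:edge} used once for each moving agent.
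\end{remark}

\section{Examples}

The two examples show why the corrections are needed. They are not used in the proofs. Each specifies its dynamics by a list of allowed moves. To put such a list in the form \eqref{eq:dyn}, let $g_\chi(\chi,u)=u$ for an allowed move $\chi\to u$, and let $g_\chi(\chi,u)\notin X$ otherwise.

\subsection{Failure Without (C1)}

Let $G$ consist of the edges
\begin{align*}
&D\to2\to3\to4\to D, &&2\to D,\\
&D\to5\to6\to7\to4, &&4\to2.
\end{align*}
Each edge is a single move that consumes one unit, and this move is its record. Take $C=20$, $N_L=1$, $N_H=4$, and the initial tour $D\to2\to D$. As printed in \cite{vallon}, require the plan to avoid the completed tasks and the later nodes of the tail, but let the tail contain completed tasks.

In iteration 1, no plan that starts with $D\to5$ reaches a stored node. The agent moves to $2$, where it prefers the longer way home, and completes $D\to2\to3\to4\to D$. This iteration is feasible.

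In iteration 2, the plan $D\to5\to6\to7\to4$ with tail $4\to D$ has value $5$. Plans that start with $D\to2$ have value at most $4$. So the agent moves to $5$, and from there must continue to $4$. At $4$, returning has value $1$ and the plan $4\to2\to D$ has value $2$, so it moves to $2$. At $2$, returning has value $1$ and the plan $2\to3$ with tail $3\to4\to D$ has value $3$, so it moves to $3$.

The only edge out of $3$ leads to the completed task $4$, so the high-level problem is now infeasible. Thus \cite[Thm.~2]{vallon} fails as printed, however ties are broken.

\subsection{Failure of (C2)}

Take $g_c=0$ and $N_L=3$. On an edge $(i,j)$, put $y_0=\bar\chi_i$ and allow the moves
\[
y_t\to y_{t+1},\qquad y_t\to z_t\to s\to\bar\chi_j\qquad(t\ge0).
\]
The stage cost is $3^{-t}$ at $y_t$ and $z_t$, and $1$ at $s$. The record passes through $y_0,z_0,s,\bar\chi_j$.

From $y_t$, exactly two plans end in the safe set. Including the terminal cost, their costs are
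\begin{align*}
y_t\to z_t\to s\to\bar\chi_j:&\quad 1+2\cdot3^{-t},\\
y_t\to y_{t+1}\to z_{t+1}\to s:&\quad 1+\tfrac53\cdot3^{-t}.
\end{align*}
The second is always strictly cheaper. The agent therefore visits $y_0,y_1,y_2,\dots$ and never arrives, although the stage cost is positive away from the target. An iteration that uses this edge does not end.

\section{Conclusion}

This paper reduced the guarantees of hierarchical LMPC to one observation. As a letter passes from the stored tail to the plan and then to the past, its charge against the budget cannot increase. A sequence chosen once can therefore be chosen again. At the low level this bounds the consumption on each edge. At the high level it gives feasibility and improvement together, provided that tails avoid completed tasks and that traversals end.

\section*{APPENDIX}

\subsection{Relation to the Original High-Level Problem}

We read the mixed-integer constraints (26)--(30) of \cite{vallon} as its text describes them.
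\begin{itemize}
\item Constraints (26), (27) and (29) make $\beta$ a path of $1$ to $N_H$ edges from the current node that repeats no task. A path stops if it reaches the depot, since the iteration ends there.
\item Constraint (30f) keeps $\beta$ away from the later nodes of $\gamma$. With (C1), these conditions say that $\alpha\beta\gamma$ is a tour.
\item Constraints (30a)--(30e) say that $\beta$ ends where $\gamma$ starts, with $c+\hat\theta^r(\beta)\le C-\hat\theta^{p+1}(\gamma)$. Since prices are nonnegative, this implies the capacity bounds (28) along the plan.
\item The terminal value (24) counts the tasks on the tail, including its first node. This number is $|\gamma|$.
\end{itemize}

The allowance $C-\hat\theta^{p+1}(\gamma)$ is the largest capacity state from which the tail is predicted to be affordable. This is the quantity that Alg.~2 of \cite{vallon} is said to compute; its backward recursion is printed with a plus sign in place of a minus. Entries with equal node and allowance keep their own tails, so that (30f) is unambiguous. The entry $(D,0)$ at the start of a stored tour is omitted, because (30f) prevents a plan from ending there. The uncertainty set (22) is the box $[0,\hat\theta^r]$ and enters only through its upper corner.

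\subsection{Relation to the Original Low-Level Problem}

The terminal constraints of \cite{vallon} require the plan to end at a recorded value of $\chi$, having consumed no more on the edge than the record had at that point. This is $g_c(\alpha\beta)\le g_c(\rho)-g_c(\gamma)$. Together with the constraints on $\chi$ and $u$, it gives \eqref{eq:low}. Since $c$ is nondecreasing, the capacity bounds along the plan reduce to \eqref{eq:lowcap}.

The original proof starts from the first $N_L$ steps of the record, and so presumes $|\rho|\ge N_L$. Our horizon $\min(N_L,|\rho|)$ agrees with the original one in that case and also covers shorter records.

\end{document}
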